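\documentclass[a4paper,10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1 , #2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}[2][]{\mathbb{E}_{#1}\big[ #2 \big]}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[A short proof for stochastic Runge--Kutta methods]
{A short convergence proof for stochastic Runge--Kutta optimization methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stillfjord and Williamson showed that a large class of stochastic Runge--Kutta
optimization methods, including their stabilized scheme SRKCD, converges in
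expectation at the rate $\mathcal{O}(1/k)$ on smooth strongly convex problems.
We give a self-contained proof of about one page. A single estimate compares a
Runge--Kutta step with a stochastic gradient step, and after that the internal
stages play no role. The argument needs a weaker step size condition and gives a
smaller error constant. With one stage, it gives exactly the theorem of Bottou,
Curtis and Nocedal for stochastic gradient descent. The nonconvex results follow
from the same estimate.
\end{abstract}

\maketitle

\section{Introduction}

We are concerned with the problem
\begin{equation*}
  \min_{w \in \R^d} F(w),
\end{equation*}
where the gradient of $F$ is accessed through random approximations $g(\xi,w)$.
Discretizing the gradient flow $\dot w = -\nabla F(w)$ by the explicit Euler
method, with $g$ in place of $\nabla F$, gives stochastic gradient descent
(SGD)~\cite{RM},
\begin{equation*}
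  w_{k+1} = w_k - \alpha_k g(\xi_k,w_k).
\end{equation*}
A stiff flow forces this scheme to take short steps, which makes the
Runge--Kutta--Chebyshev methods~\cite{HS,HV} attractive. Eftekhari et
al.~\cite{EVVZ} used them for optimization with exact gradients, and Stillfjord
and Williamson~\cite{SW} introduced the stochastic version, SRKCD. The main
theorem of the latter paper, \cite[Theorem~2.6]{SW}, extends the
$\mathcal{O}(1/k)$ bound for SGD in~\cite[Theorem~4.7]{BCN} to general explicit
Runge--Kutta methods.

Several other lines of work are related. Gradient methods whose search
directions have errors proportional to the step size are studied in~\cite{BT},
and rates for SGD with biased gradients are given in~\cite{AS,KV}. Two-stage
methods that reuse one sample have been analyzed as stochastic
extragradient~\cite{MKSRM} and as sharpness-aware minimization~\cite{AF}. For
general Runge--Kutta coefficients, with the step sizes and the constant
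of~\cite{SW}, we know of no earlier argument besides the original one.

Our contribution is a shorter proof of this theorem. We keep the outline
of~\cite{SW}: the polynomials $P_n$, the induction over the stages and the
splitting of a step into an SGD step and a remainder all come from there. The
final induction is a variant of the one in~\cite{BCN}, of a kind that goes back
to Chung~\cite{Chung}. The simplification rests on two observations. First, the
induction that bounds the stages already bounds the whole remainder, so the
stages need to be visited only once. Secondly, the effect of the remainder on
$F$ is controlled by the same quantity as the second moment of $g$. The
one-step inequality for SGD therefore holds with just one coefficient changed.
This removes the second expansion over the stages, the stage-by-stage use of
Young's inequality, and the weighted sums that are carried through the rest of
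the proof in~\cite{SW}. No result of~\cite{SW} is used.

Section~\ref{sec:general} contains the analysis. The main theorem is proved in
Subsections~\ref{sub:prelim}--\ref{sub:convex}, and the nonconvex case is
treated in Subsection~\ref{sub:nonconvex}. In Section~\ref{sec:SRKCD} we check
that SRKCD is covered, and Section~\ref{sec:conclusions} concludes.

\section{General Runge--Kutta error analysis}\label{sec:general}

We write $\inner{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner
product and norm on $\R^d$. The random variables $\xi_1,\xi_2,\ldots$ are
independent, $\xi$ stands for any one of them, and $g$ is jointly measurable
with values in $\R^d$. The expectation over $\xi$ alone is $\mathbb{E}_\xi$, and
the total expectation is $\mathbb{E}$. The assumptions are those of~\cite{SW},
except that we correct a sign misprint in the second and omit from the fourth an
upper bound on $\norm{\mathbb{E}_\xi[g(\xi,w)]}$ that is not needed.

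\begin{assumption}\label{ass:smooth}
The function $F\colon\R^d\to\R$ is differentiable, and for some $L>0$ we have
$\norm{\nabla F(u)-\nabla F(v)}\le L\norm{u-v}$ for all $u,v\in\R^d$.
\end{assumption}

\begin{assumption}\label{ass:convex}
For some $c>0$ and all $u,v\in\R^d$,
\begin{equation*}
  F(u)\ge F(v)+\inner{\nabla F(v)}{u-v}+\frac c2\norm{u-v}^2 .
\end{equation*}
\end{assumption}

The next two assumptions concern the approximate gradient.

\begin{assumption}\label{ass:g}
Almost surely, $\norm{g(\xi,u)-g(\xi,v)}\le L\norm{u-v}$ for all $u,v\in\R^d$.
\end{assumption}

\begin{assumption}\label{ass:moments}
For some $\mu>0$, $M\ge0$, $M_G\ge\mu^2$ and all $w\in\R^d$,
\begin{enumerate}[label=(\roman*)]
\item $\inner{\nabla F(w)}{\E[\xi]{g(\xi,w)}}\ge\mu\norm{\nabla F(w)}^2$,
\item $\E[\xi]{\norm{g(\xi,w)}^2}\le M+M_G\norm{\nabla F(w)}^2$.
\end{enumerate}
\end{assumption}

The last one describes the method.

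\begin{assumption}\label{ass:RK}
Starting from a deterministic $w_1\in\R^d$, the iterates are $w_{k+1}=w_{k,s}$,
where $\alpha_k>0$ and
\begin{equation*}
  w_{k,n}=w_k-\alpha_k\sum_{i=1}^n a_{n,i}\,g(\xi_k,w_{k,i-1}),
  \qquad n=0,\ldots,s .
\end{equation*}
The coefficients are real numbers with
\begin{enumerate}[label=(\roman*)]
\item $\sum_{i=1}^s a_{s,i}=1$,
\item $\sum_{i=1}^n|a_{n,i}|\le1$ for $n=1,\ldots,s$.
\end{enumerate}
\end{assumption}

\subsection{Preliminary results}\label{sub:prelim}
We need three textbook inequalities.

\begin{lemma}\label{lem:prelim}
Assumption~\ref{ass:smooth} implies that for all $u,v\in\R^d$,
\begin{equation}\label{eq:descent}
  F(u)\le F(v)+\inner{\nabla F(v)}{u-v}+\frac L2\norm{u-v}^2 .
\end{equation}
If Assumption~\ref{ass:convex} also holds, then $c\le L$, the function $F$ has a
unique minimizer $w_*$, and for all $v\in\R^d$,
\begin{equation}\label{eq:PL}
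  2c\big(F(v)-F(w_*)\big)\le\norm{\nabla F(v)}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Integrating $\nabla F$ from $v$ to $u$ gives~\eqref{eq:descent}, and comparison
with Assumption~\ref{ass:convex} gives $c\le L$. That assumption makes $F$
coercive and strictly convex, so $w_*$ exists and is unique. Its right-hand side
is at least $F(v)-\norm{\nabla F(v)}^2/(2c)$ for every $u$, and $u=w_*$
gives~\eqref{eq:PL}.
\end{proof}

\subsection{Bound on a single step}\label{sub:step}
As in~\cite{SW}, let $P_0=0$ and
\begin{equation*}
  P_n(\alpha)=\alpha+\alpha L\sum_{i=1}^n|a_{n,i}|P_{i-1}(\alpha),
  \qquad n=1,\ldots,s .
\end{equation*}
We abbreviate $P=P_s$ and $g_k=g(\xi_k,w_k)$. By the recursion, the polynomial
$P(\alpha)-\alpha$ has nonnegative coefficients and is divisible by $\alpha^2$.
It bounds the distance between a Runge--Kutta step and an SGD step.

\begin{lemma}\label{lem:remainder}
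Under Assumptions~\ref{ass:g} and~\ref{ass:RK}, almost surely
\begin{equation*}
  \norm{w_{k+1}-w_k}\le P(\alpha_k)\norm{g_k},
  \qquad
  \norm{w_{k+1}-w_k+\alpha_kg_k}\le\big(P(\alpha_k)-\alpha_k\big)\norm{g_k}.
\end{equation*}
\end{lemma}

\begin{proof}
The bound $\norm{w_{k,n}-w_k}\le P_n(\alpha_k)\norm{g_k}$ is trivial for $n=0$.
If $n\ge1$ and it holds for all indices below $n$, then by
Assumption~\ref{ass:g},
\begin{align*}
  \Big\lVert w_{k,n}-w_k+\alpha_k\sum_{i=1}^n a_{n,i}g_k\Big\rVert
  &\le\alpha_kL\sum_{i=1}^n|a_{n,i}|\norm{w_{k,i-1}-w_k}\\
  &\le\big(P_n(\alpha_k)-\alpha_k\big)\norm{g_k},
\end{align*}
so it holds for $n$ by Assumption~\ref{ass:RK}~(ii). For $n=s$ the bound is the
first claim, and the display is the second by Assumption~\ref{ass:RK}~(i).
\end{proof}

From here on, the method enters only through the function
\begin{equation*}
  R(\alpha)=\frac{P(\alpha)-\alpha}{\sqrt{M_G}}+\frac L2P(\alpha)^2,
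\end{equation*}
which equals $L\alpha^2/2$ for SGD. Our step size condition is
\begin{equation}\label{eq:stepsize}
  M_GR(\alpha)\le\frac{\mu\alpha}{2}.
\end{equation}
Since $R(\alpha)/\alpha$ increases from $0$, the condition holds for small
$\alpha>0$ and is preserved when $\alpha$ is decreased.

\begin{lemma}\label{lem:onestep}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:g}--\ref{ass:RK} hold, and let
$\alpha_k$ satisfy~\eqref{eq:stepsize}. Then
\begin{equation}\label{eq:onestep}
  \E[\xi_k]{F(w_{k+1})}-F(w_k)
  \le-\frac{\mu\alpha_k}{2}\norm{\nabla F(w_k)}^2+MR(\alpha_k).
\end{equation}
\end{lemma}

\begin{proof}
Inserting Lemma~\ref{lem:remainder} into~\eqref{eq:descent} gives
\begin{align*}
  F(w_{k+1})-F(w_k)&\le-\alpha_k\inner{\nabla F(w_k)}{g_k}\\
  &\quad+\big(P(\alpha_k)-\alpha_k\big)\norm{\nabla F(w_k)}\norm{g_k}
  +\frac L2P(\alpha_k)^2\norm{g_k}^2 .
\end{align*}
Put $V=M+M_G\norm{\nabla F(w_k)}^2$, so that
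$\norm{\nabla F(w_k)}\le\sqrt{V/M_G}$. As $w_k$ is independent of $\xi_k$,
Assumption~\ref{ass:moments} applies, and in particular
$\E[\xi_k]{\norm{g_k}}^2\le\E[\xi_k]{\norm{g_k}^2}\le V$. The expectation of the
right-hand side over $\xi_k$ is thus at most
$-\mu\alpha_k\norm{\nabla F(w_k)}^2+R(\alpha_k)V$. Now use~\eqref{eq:stepsize}.
\end{proof}

\subsection{Convergence proof}\label{sub:convex}

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:smooth}--\ref{ass:RK} hold. Let
$\alpha_k=\frac{\beta}{k+\gamma}$ with $\gamma>0$ and $\beta>\frac1{c\mu}$, and
let $\alpha_1$ satisfy~\eqref{eq:stepsize}. Then for every $k\ge1$,
\begin{equation*}
  \E{F(w_k)-F(w_*)}\le\frac{\nu}{k+\gamma},
\end{equation*}
where
\begin{equation*}
  \nu=\max\bigg\{\frac{\frac L2P(\beta)^2M}{\beta\mu c-1},\;
  (\gamma+1)\big(F(w_1)-F(w_*)\big)\bigg\}.
\end{equation*}
\end{theorem}

\begin{remark}\label{rem:compare}
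This contains \cite[Theorem~2.6]{SW}. The constant there is our $\nu$ with the
nonnegative sum $\sum_{i=1}^s|a_{s,i}|P_{i-1}(\beta)^2$ added to
$\frac L2P(\beta)^2$. The step size condition there is that $\alpha=\alpha_1$
satisfies
\begin{equation*}
  L\sum_{i=1}^s|a_{s,i}|\Big(M_GP_{i-1}(\alpha)^2+\frac{\alpha^2}{4}\Big)
  +\frac{LM_G}{2}P(\alpha)^2<\frac{\mu\alpha}{2}.
\end{equation*}
The expression in large parentheses is at least
$\alpha\sqrt{M_G}\,P_{i-1}(\alpha)$. By the definition of $P$, the left-hand
side is therefore at least $M_GR(\alpha)$, and~\eqref{eq:stepsize} follows.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $e_k=\E{F(w_k)-F(w_*)}$, $\theta=\beta\mu c>1$ and $t=k+\gamma>1$. Every
$\alpha_k$ satisfies~\eqref{eq:stepsize}, so \eqref{eq:onestep}
and~\eqref{eq:PL} give
\begin{equation}\label{eq:recursion}
  e_{k+1}\le\Big(1-\frac\theta t\Big)e_k+MR(\alpha_k).
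\end{equation}
Here $\theta/t\le\alpha_k\mu L\le\mu^2/M_G\le1$, by $c\le L$,
\eqref{eq:stepsize} and $R(\alpha)\ge L\alpha^2/2$.

Let $D=P(\beta)-\beta\ge0$. Since $P(\alpha)-\alpha$ has nonnegative
coefficients and is divisible by $\alpha^2$, we have
$P(\alpha_k)-\alpha_k\le D/t^2$. Moreover,
$1/\sqrt{M_G}\le1/\mu<\beta c\le\beta L$. Together with the Cauchy--Schwarz
inequality $(\beta+D/t)^2\le(\beta^2+D^2)(1+t^{-2})$, this yields
\begin{equation}\label{eq:Rbound}
  R(\alpha_k)\le\frac{L}{2t^2}\Big(2\beta D+\Big(\beta+\frac Dt\Big)^2\Big)
  \le\frac{L(\beta+D)^2}{2t^2}\Big(1+\frac1{t^2}\Big)
  \le\frac{\frac L2P(\beta)^2}{t^2-1}.
\end{equation}

By the choice of $\nu$, we thus have $MR(\alpha_k)\le(\theta-1)\nu/(t^2-1)$ and
$e_1\le\nu/(1+\gamma)$. If $e_k\le\nu/t$, then \eqref{eq:recursion} and
$\theta\le t$ give
\begin{equation*}
  e_{k+1}\le\frac{(t-\theta)\nu}{t^2}+\frac{(\theta-1)\nu}{t^2-1}
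  \le\frac{(t-1)\nu}{t^2-1}=\frac{\nu}{t+1},
\end{equation*}
and the theorem follows by induction.
\end{proof}

\begin{remark}
For $s=1$ we have $P(\alpha)=\alpha$, and~\eqref{eq:stepsize} reads
$\alpha\le\mu/(LM_G)$. The condition and the constant are then exactly those
of~\cite[Theorem~4.7]{BCN}. For $s>1$, the additional sum in the constant
of~\cite{SW} carries a factor $L$ in their estimate~(2.5), but not in their
estimate~(2.9) or in their theorem. Theorem~\ref{thm:main} shows that their
bound is valid with or without this factor, since the sum can be left out
altogether.
\end{remark}

\begin{remark}
The computation~\eqref{eq:Rbound} is needed only to reach a constant of the form
used in~\cite{SW}. Since $R(\alpha)/\alpha^2$ is nondecreasing,
\eqref{eq:stepsize} gives at once
$R(\alpha_k)\le\mu\beta(\gamma+1)/(2M_Gt^2)$. The theorem therefore also holds
with $LP(\beta)^2$ replaced by $\mu\beta(\gamma+1)/M_G$, which involves neither
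$s$ nor the coefficients.
\end{remark}

\subsection{Nonconvex setting}\label{sub:nonconvex}
Lemma~\ref{lem:onestep} does not use convexity, so it also gives the companion
results \cite[Theorems~2.8 and~2.10]{SW}. The second derivative assumed in the
latter is not needed. We replace Assumption~\ref{ass:convex} by a lower bound.

\begin{assumption}\label{ass:lower}
For some $F_{\inf}\in\R$, almost surely $F(w_k)\ge F_{\inf}$ for all $k$.
\end{assumption}

\begin{theorem}\label{thm:nonconvex}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:g}--\ref{ass:lower} hold.
Let $\alpha_k=\frac{\beta}{k+\gamma}$ with $\beta,\gamma>0$, and let $\alpha_1$
satisfy~\eqref{eq:stepsize}. Then $u_k=\E{\norm{\nabla F(w_k)}^2}^{1/2}$
satisfies
\begin{equation*}
  \lim_{K\to\infty}\frac{\sum_{k=1}^K\alpha_ku_k^2}{\sum_{k=1}^K\alpha_k}=0
  \qquad\text{and}\qquad
  \lim_{k\to\infty}u_k=0 .
\end{equation*}
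\end{theorem}

\begin{proof}
Take total expectations in~\eqref{eq:onestep} and sum. Since
$R(\alpha_k)=\mathcal{O}(k^{-2})$,
\begin{equation*}
  \frac\mu2\sum_{k=1}^\infty\alpha_ku_k^2
  \le F(w_1)-F_{\inf}+M\sum_{k=1}^\infty R(\alpha_k)<\infty .
\end{equation*}
As $\sum_k\alpha_k=\infty$, this gives the first limit and $\liminf_k u_k=0$.

The rest is a standard fact about slowly growing sequences, see~\cite{AIS,BT}
for variants. By Assumption~\ref{ass:smooth}, Minkowski's inequality and
Lemma~\ref{lem:remainder}, there is a constant $C$ such that
\begin{equation*}
  u_{k+1}\le u_k+LP(\alpha_k)(M+M_Gu_k^2)^{1/2}\le u_k+C\alpha_k(1+u_k).
\end{equation*}
Hence $z_k=\log(1+u_k)\in[0,u_k]$ satisfies $z_{k+1}\le z_k+C\alpha_k$, and so
$z_{k+1}^3-z_k^3\le3C\alpha_k(u_k+C\alpha_k)^2$. The right-hand side is
summable, so the nonnegative sequence $z_k^3$ converges. Its limit is $0$
because $\liminf_k u_k=0$.
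\end{proof}

\section{Specific SRKCD analysis}\label{sec:SRKCD}

Let $T_j$ be the Chebyshev polynomials, given by $T_0(x)=1$, $T_1(x)=x$ and
$T_j(x)=2xT_{j-1}(x)-T_{j-2}(x)$. In this section, they and their derivatives
are evaluated at $\omega_0=1+\epsilon/s^2$, where $\epsilon\ge0$. Their leading
coefficients are positive and all their zeros lie in $(-1,1)$, so $T_j>0$ and
$T_s'>0$. The numbers
\begin{equation*}
  \omega_1=\frac{T_s}{T_s'},\qquad
  \tilde\mu_1=\frac{\omega_1}{T_1},\qquad
  \tilde\mu_j=\frac{2\omega_1T_{j-1}}{T_j},\qquad
  \eta_j=\frac{T_{j-2}}{T_j}\qquad(2\le j\le s)
\end{equation*}
are therefore positive. The SRKCD method of~\cite{SW} sets $w_{k,0}=w_k$ and
$w_{k+1}=w_{k,s}$, where $w_{k,1}=w_k-\tilde\mu_1\alpha_kg(\xi_k,w_k)$ and, for
$2\le j\le s$,
\begin{equation}\label{eq:SRKCD}
  w_{k,j}-w_{k,j-1}
  =\eta_j(w_{k,j-1}-w_{k,j-2})-\tilde\mu_j\alpha_kg(\xi_k,w_{k,j-1}).
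\end{equation}
The following is \cite[Lemma~3.4]{SW}. It can be proved without computing the
Runge--Kutta coefficients.

\begin{lemma}
SRKCD satisfies Assumption~\ref{ass:RK}. Hence Theorems~\ref{thm:main}
and~\ref{thm:nonconvex} apply to it.
\end{lemma}

\begin{proof}
Let $\mathbf{e}_1,\ldots,\mathbf{e}_s$ be the standard basis of $\R^s$.
By~\eqref{eq:SRKCD}, the method has the required form, with rows
$A_j=\sum_{i\le j}a_{j,i}\mathbf{e}_i$ given by $A_0=0$,
$A_1=\tilde\mu_1\mathbf{e}_1$ and
\begin{equation*}
  A_j-A_{j-1}=\eta_j(A_{j-1}-A_{j-2})+\tilde\mu_j\mathbf{e}_j .
\end{equation*}
By induction, $0\le A_1\le\dots\le A_s$ entrywise. It remains to show that the
row sums $r_j$ satisfy $r_s=1$. We sum the entries in the recursion and multiply
by $T_j$. Since $(1+\eta_j)T_j=2\omega_0T_{j-1}$, the numbers $y_j=T_jr_j$
satisfy
\begin{equation*}
  y_0=0,\qquad y_1=\omega_1,\qquad
  y_j=2\omega_0y_{j-1}-y_{j-2}+2\omega_1T_{j-1}.
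\end{equation*}
So do the numbers $\omega_1T_j'$, as we see by differentiating the Chebyshev
recursion. This gives the classical formula $r_j=\omega_1T_j'/T_j$,
cf.~\cite[Section~V.1]{HV}, and thus $r_s=1$.
\end{proof}

\section{Conclusions}\label{sec:conclusions}

The convergence theorem of Stillfjord and Williamson reduces to the usual
analysis of SGD once $L\alpha^2/2$ is replaced by $R(\alpha)$. The reduction
uses the Runge--Kutta structure only through Lemma~\ref{lem:remainder}, so it
applies to any other scheme whose steps are equally close to those of SGD. Like
the original proof, it makes no use of the large stability regions of the
Chebyshev methods. It therefore does not account for the long steps that SRKCD
tolerates in the experiments of~\cite{SW}.

\end{document}
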